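# Exact Reachability and Sharp Rates for Low-Rank Flows of Orthonormal Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthonormal basis of a function space can be learned by transporting a reference basis along an ODE with a low-rank skew-adjoint generator. Kamkari, Nabizadeh and Solomon showed that the endpoints of rank-2 flows are dense in the Hilbert–Schmidt orthogonal group. We replace density by exact statements. Suppose the generator has even rank $r$ and its factors depend on time through $d$ linearly independent functions, fixed in advance and otherwise arbitrary. We prove that the flow reaches precisely the rotations $Q$ with $\operatorname{rank}(Q-I)\le rd$, each along a shortest path. This gives the exact best approximation error for every target. We also identify all endpoints of continuous finite-rank flows, and we determine the least Sobolev norm in time needed to reach a target, up to constants that depend only on the order of smoothness. As applications, we compute the exact worst-case error of two training objectives over arbitrary bases and extend exact reachability to the Cayley integrator.

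## 1 Introduction

The usefulness of an orthonormal basis (ONB) depends on how well it fits the data or the operator under study. This makes it attractive to learn the basis. The difficulty is that infinitely many functions must remain orthonormal while finitely many parameters are optimized.

Kamkari, Nabizadeh and Solomon [1] meet this constraint by rotating a reference ONB along a flow whose generator is skew-adjoint and of low rank. Their main theorem says that the endpoints of continuous rank-2 flows are dense in the Hilbert–Schmidt orthogonal group. Its proof truncates the target and performs planar rotations one after another, using pulses with disjoint supports in time. The theorem gives no rate, and it does not say what a model with prescribed time dependence can represent. We therefore ask:

<p align="center"><em>Which bases does a low-rank flow reach exactly, and how complicated must it be in time?</em></p>

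Counting dimensions gives an obstruction. If the $r$ factors of the generator are combinations of $d$ functions of time, the flow moves a subspace of dimension at most $rd$. We show that there is no other obstruction, whatever the $d$ functions are. For polynomials, sinusoids or frozen neurons, the generators at different times need not commute, and we cannot expect a formula for the endpoint. Our proof instead computes the topological degree of the endpoint map.

Our contributions are: (i) the exact reachable set and best approximation error for every even rank and every finite family of time features; (ii) the exact reachable set of continuous finite-rank flows, with an explicit shortest path of constant speed; (iii) matching upper and lower bounds on the Sobolev cost of every target, uniform in the rank; (iv) the exact worst-case training error for arbitrary target bases, including those outside the Hilbert–Schmidt group; and (v) exact reachability for the Cayley scheme on a fixed grid.

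## 2 Related Work

**Universality of low-rank flows.** The closest result is [1, Theorem 1], which follows from our Theorem 1 by taking $r=2$ and letting $d\to\infty$. In quantum control, Lonigro [2] characterizes when finitely many fixed rank-one controls and a drift with compact resolvent generate a strongly dense set of unitaries. His controls are more constrained than ours, and his conclusion is approximate. Obzherin and Khrulkov [3] use a rank count as a necessary condition for exactness of Euler steps with low-rank skew terms. Expanding the weights of a neural ODE in fixed functions of time is an established practice [4]. We know of no earlier proof that the rank count is sufficient for arbitrary time features, or of an earlier sharp estimate of the Sobolev cost.

**Shortest paths and optimal control.** One-parameter groups minimize length for unitarily invariant norms [5, 6]. Our lower bound on length is the trace-norm case of this known fact. Cheng, Li, Lin and Shen [7] interpret the minimal time of approximation by flows as a sub-Finsler distance. Our explicit paths are products of two exponentials, a device familiar from the isoholonomic problem [8, 9], where a variant with one auxiliary direction appears in [10]. Degree arguments are also a standard tool in nonlinear controllability.

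**Matrix and operator theory.** Products of Householder reflections are a classical way to match orthonormal frames [11] and have been used to parameterize orthogonal layers [12]. We use them in Section 5. We also use the classical inverse eigenvalue formula for a rank-one update, often attributed to Löwner (see [13]), and a singular value bound for Volterra operators of the kind developed by Gohberg and Krein [14]. Short proofs of both are included.

## 3 Mathematical Preliminaries

**Linear operators.** Let $H$ be a real, separable, infinite-dimensional Hilbert space, such as $L^2(\Omega,\mu)$, with reference ONB $\{\varphi_i\}$. We write $\|\cdot\|_1$ for the trace norm and $\sigma_n(X)=\inf\{\|X-Z\|:\operatorname{rank}Z<n\}$. We use the standard inequalities [15]
$$\sigma_{a+b-1}(X+Y)\le\sigma_a(X)+\sigma_b(Y),\qquad \sigma_{a+b-1}(XY)\le\sigma_a(X)\sigma_b(Y),$$
and the Eckart–Young formula
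$$\min_{\operatorname{rank}Z\le n}\|X-Z\|_{\rm HS}^2=\sum_{i>n}\sigma_i(X)^2. \tag{1}$$
For $a,b\in H$, set $(a\wedge b)f=\langle a,f\rangle b-\langle b,f\rangle a$.

**Rotation angles.** Following [1], $\mathcal{SO}(HS)$ consists of the exponentials of skew-adjoint Hilbert–Schmidt operators. By the spectral theorem and reduction modulo $2\pi$, each of its elements has the form
$$Q=\exp\Big(\sum_{n}\theta_n\,a_n\wedge b_n\Big),\qquad \pi\ge\theta_1\ge\theta_2\ge\dots\ge0,\qquad\sum_n\theta_n^2<\infty, \tag{2}$$
with $\{a_n,b_n\}$ orthonormal. The *angles* $\theta_n$ are determined by $Q$, because
$$\sigma_{2n-1}(Q-I)=\sigma_{2n}(Q-I)=2\sin(\theta_n/2). \tag{3}$$
We put $\Theta(Q)=\sum_n\theta_n\in[0,\infty]$.

The closed span of any collection of these planes is a complex Hilbert space, with multiplication by $i$ defined by $ia_n=b_n$ and $ib_n=-a_n$. On that space,
$$Q=\operatorname{diag}(e^{i\theta_n}),\qquad ivv^*=v\wedge(iv). \tag{4}$$
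For $v\ne0$, the complex rank-one operator $ivv^*$ therefore has real rank 2 and real trace norm $2\|v\|^2$.

**Flows.** A *generator* is an integrable map $K$ from $[0,1]$ to the skew-adjoint trace-class operators. Its *length* is $\int_0^1\|K(t)\|_1\,dt$. Its *endpoint* is $Q(1)$, where
$$\dot Q(t)=K(t)Q(t),\qquad Q(0)=I.$$
Other time horizons reduce to this one by rescaling. Throughout, $r=2k$ is a positive even integer, and "rank $r$" means rank at most $r$. We consider generators
$$K(t)=\sum_{j=1}^k\alpha_j(t)\wedge\beta_j(t), \tag{5}$$
and call $\alpha_j,\beta_j$ the *factors*. For $r=2$ they are the two networks in the model of [1].

**Definition 1.** Let $F$ be a finite-dimensional space of real continuous functions on $[0,1]$, the *time features*. Then $\mathcal Q_r(F)$ is the set of endpoints of (5) in which every factor is a finite sum $\sum_l f_l(t)c_l$ with $f_l\in F$ and $c_l\in H$. We write $\mathcal Q_r$ for the set of endpoints of all continuous rank-$r$ generators.

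In this notation, [1, Theorem 1] states that $\mathcal Q_2$ is dense in $\mathcal{SO}(HS)$ in the Hilbert–Schmidt norm.

## 4 Sharp Approximation Theory of the Orthogonal Group

We first fix the time features before seeing the target. Only their number turns out to matter.

**Theorem 1 (Exact Reachability with Arbitrary Time Features).** *Let $r=2k$, and let $F\subset C[0,1]$ be any space of dimension $d\ge1$.*

*(a) The reachable set is*
$$\mathcal Q_r(F)=\{Q\in\mathcal{SO}(HS):\operatorname{rank}(Q-I)\le rd\}.$$

*(b) Each $Q$ in this set is reached, within the same class, by a generator of length $2\Theta(Q)$. No generator of any rank or time dependence reaches $Q$ with smaller length.*

*(c) For every $Q\in\mathcal{SO}(HS)$,*
$$\min_{R\in\mathcal Q_r(F)}\|Q-R\|_{\rm HS}^2=8\sum_{n>kd}\sin^2(\theta_n/2).$$

*Proof Sketch.* It suffices to rotate $m\le d$ planes with rank 2. Collect $m$ orthonormal features in a vector $f(t)$, and use (4) with $v(t)=X^{1/2}f(t)$, where $X\ge0$ is a Hermitian matrix. Fixing $\operatorname{tr}X$ fixes the determinant of the endpoint. We obtain a map from a convex body to a manifold of the same dimension, and the image of the boundary misses the target. Deforming $ff^\top$ to the identity deforms this map to $X\mapsto e^{iX}$, whose degree at the target is $\pm1$. Appendix A contains the full proof. ∎

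Rank and time features thus enter only through the product $rd$. Choosing the features after seeing the target cannot reduce the error in (c). Neither can inserting a time-dependent $r\times r$ mixing matrix between the factors, as in [1], because the bound on $\operatorname{rank}(Q-I)$ still holds.

For Fourier features there is an explicit generator, and it extends to infinitely many planes.

**Theorem 2 (All Endpoints, by a Single Wave).** *For every even $r$,*
$$\mathcal Q_r=\{Q\in\mathcal{SO}(HS):\Theta(Q)<\infty\}.$$
*Let $Q\ne I$ belong to this set, let $n$ range over the indices with $\theta_n>0$, and put $\omega_n=2\pi(n-1)$. There are weights $w_n>0$ and orthonormal vectors $\{g_n,h_n\}$ in the closed span of the corresponding planes such that $Q$ is the endpoint of $\alpha\wedge\beta$, where*
$$\alpha(t)=\sum_n\sqrt{w_n}\,(g_n\cos\omega_nt-h_n\sin\omega_nt),\qquad \beta(t)=\sum_n\sqrt{w_n}\,(g_n\sin\omega_nt+h_n\cos\omega_nt).$$
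*The weights satisfy*
$$\sum_nw_n=\Theta(Q),\qquad\sum_{n>N}w_n\le\sum_{n>N}\theta_n\quad\text{for all }N. \tag{6}$$
*In particular, the generator is continuous, has rank exactly 2, and traces a shortest path at constant speed.*

*Proof Sketch.* With $D=\operatorname{diag}(\omega_n)$, the path $e^{-itD}e^{it(D+uu^*)}$ has a rank-2 generator and ends at $e^{i(D+uu^*)}$. We choose $u$ so that each eigenvalue $\omega_n$ moves to $\omega_n+\theta_n$. Comparing diagonal entries with eigenvalues gives (6). See Appendix B. ∎

For example, a rotation with $\theta_n=1/n$ lies in $\mathcal{SO}(HS)$ but is never reached. We next measure how smooth the factors can be. Let $\|\cdot\|_s$ be the norm of $H^s([0,1];H)$, and define
$$E_{s,r}(Q)=\inf\Big\{\sum_{j=1}^k\big(\|\alpha_j\|_s^2+\|\beta_j\|_s^2\big):\text{(5) has endpoint }Q\Big\},\qquad\inf\emptyset=\infty.$$

**Theorem 3 (The Cost of Smoothness).** *Let $s\ge0$ be real, let $r=2k$, and put $\nu_n=\lceil n/k\rceil$. For every $Q\in\mathcal{SO}(HS)$,*
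$$E_{s,r}(Q)\asymp\inf_{N\ge0}\Bigg[\Big(\sum_{n\le N}n\,\nu_n^{2s}\theta_n\Big)^{1/2}+\sum_{n>N}\nu_n^{2s}\theta_n\Bigg], \tag{7}$$
*where each side is bounded by the other times a constant depending only on $s$.*

*Proof Sketch.* Theorem 2 gives the second term. A different wave, with one factor constant in time, gives the first. For the lower bound, we write $Q-I=\mathcal U^*(S+S\mathcal VS)\mathcal U$, where $\mathcal U$ records the factors and $\mathcal V$ is a Volterra operator. Smoothness controls the singular values of $\mathcal U$, and orthogonality of the flow controls those of $\mathcal V$. See Appendix C. ∎

The square root reflects a substantial saving. Take $r=2$ and $m$ angles equal to $\pi/2$. For integer $s$, performing these rotations in turn with rescaled copies of a smooth pulse costs order $m^{2s+1}$. By (7), the optimal cost has order $m^{s+1}$.

**Corollary 4.** *For every even $r$, a rotation $Q\in\mathcal{SO}(HS)$ is the endpoint of (5) with*

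- *$H^s$ factors if and only if $\sum_n n^{2s}\theta_n<\infty$;*
- *$C^\infty$ factors if and only if $\theta_n=O(n^{-a})$ for every $a$;*
- *factors real-analytic on $[0,1]$ if and only if $\theta_n=O(q^n)$ for some $q<1$.*

## 5 Variational Problems: Exact Rates for Arbitrary Bases

Two ONBs need not differ by a Hilbert–Schmidt operator. The training objectives of [1] still make sense in that case, since they weight the basis elements by a nonincreasing probability sequence $p(i)$. One objective fits a given orthogonal operator, such as a Koopman operator. The other diagonalizes an operator $A=\sum_i\lambda_i\langle\psi_i,\cdot\rangle\psi_i$, where $\{\psi_i\}$ is orthonormal and $\lambda_1\ge\lambda_2\ge\dots\ge0$ is summable. Its ideal value is $\sum_ip(i)\lambda_i$.

**Theorem 5.** *Let $\dim F=d$. For any orthonormal $\psi_1,\dots,\psi_{rd}$, some $Q\in\mathcal Q_r(F)$ satisfies $Q\varphi_i=\psi_i$ for all $i\le rd$. Moreover,*
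$$\sup_{O\text{ orthogonal}}\ \inf_{Q\in\mathcal Q_r(F)}\ \sum_ip(i)\|Q\varphi_i-O\varphi_i\|^2=4\sum_{i>rd}p(i), \tag{8}$$
*and, for each fixed sequence $(\lambda_i)$ as above,*
$$\sup_{\{\psi_i\}}\ \inf_{Q\in\mathcal Q_r(F)}\ \sum_ip(i)\big(\lambda_i-\langle Q\varphi_i,AQ\varphi_i\rangle\big)=\sum_{i>rd}p(i)\lambda_i. \tag{9}$$

The proof is in Appendix D.

## 6 Algorithmic Consequences

**Cayley integration.** The flow is computed in [1] on a grid $0=t_0<\dots<t_L=1$. With step sizes $\delta_\ell$ and midpoints $\tau_\ell$, the computed endpoint is
$$C_L\cdots C_1,\qquad C_\ell=\Big(I-\tfrac{\delta_\ell}2K(\tau_\ell)\Big)^{-1}\Big(I+\tfrac{\delta_\ell}2K(\tau_\ell)\Big). \tag{10}$$
The degree argument applies to this product as well, so the step sizes need not tend to zero.

**Proposition 6.** *Fix a grid, let $\dim F=d$, and suppose that every nonzero $f\in F$ is nonzero at more than $d$ midpoints. Then Theorem 1(a), Theorem 1(c) and Theorem 5 remain true when endpoints are defined by (10).*

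For polynomials of degree less than $d$, the hypothesis holds on every grid with $L\ge2d$.

## 7 Conclusions, Limitations, & Future Work

The rotation angles of a target determine its best approximation error, its shortest path and, up to constants, its Sobolev cost. Every family of $d$ independent time features attains the error bound given by dimension counting.

These results concern representation. The degree argument does not supply an algorithm, and we prove nothing about gradient descent. The spatial coefficients are arbitrary elements of $H$, so we do not bound the size of a network that approximates them, or the error of spatial quadrature. In Proposition 6 the coefficients depend on the grid. It would be useful to know whether the homotopy in Appendix A can be followed efficiently.

## Appendix A: Proof of Theorem 1

We begin with the known length bound [5, 6], in the form needed here.

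**Lemma 7.** *The endpoint $Q$ of any generator $K$ lies in $\mathcal{SO}(HS)$, and $2\Theta(Q)\le\int_0^1\|K\|_1\,dt$.*

*Proof.* Suppose first that the flow takes place in a fixed finite-dimensional space. Let $g$ be the $2\pi$-periodic function equal to $|x|$ on $[-\pi,\pi]$, and let $P(x)=\sum_mc_me^{imx}$ be one of its Fejér means. Then $|P'|\le1$, so
$$\Big|\frac d{dt}\operatorname{tr}\sum_mc_mQ(t)^m\Big|=\Big|\operatorname{tr}\Big(\sum_mmc_mQ(t)^mK(t)\Big)\Big|\le\|K(t)\|_1 .$$
Integrating and letting $P\to g$ uniformly gives the bound.

In general, let $\Pi_m$ project onto $\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$, and let $Q_m$ be the endpoint of $\Pi_mK\Pi_m$. By Duhamel's formula and dominated convergence,
$$\|Q_m-Q\|_1\le\int_0^1\|\Pi_mK\Pi_m-K\|_1\,dt\to0 .$$
Hence $Q-I$ is trace class, and the Fredholm determinant of $Q$ is $1$. The spectral theorem splits $H$ into $\ker(Q-I)$, the finite-dimensional space $\ker(Q+I)$, and rotation planes. The determinant equals $(-1)^{\dim\ker(Q+I)}$, so this dimension is even and $Q$ has the form (2). By (3), each angle of $Q_m$ converges to the corresponding angle of $Q$. Fatou's lemma finishes the proof. ∎

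We use the following properties of the local degree [16, §VIII.4]. Let $\Delta$ be a compact convex set with nonempty interior in an affine space. Let $M$ be an oriented manifold without boundary, of the same dimension. A continuous map $\Phi:\Delta\to M$ has an integer degree at each $y\notin\Phi(\partial\Delta)$. The degree is invariant under homotopies for which the image of $\partial\Delta$ avoids $y$. It is zero if $y$ has no preimage. It is $\pm1$ if $y$ has exactly one preimage and $\Phi$ is a local diffeomorphism there.

Let $m\ge2$ and $Y=\operatorname{diag}(\theta_1,\dots,\theta_m)$, with all $\theta_j\in(0,\pi]$. Define
$$\Delta=\{X\in\mathbb C^{m\times m}:X=X^*\ge0,\ \operatorname{tr}X=\operatorname{tr}Y\},\qquad M=\{Z\in U(m):\det Z=e^{i\operatorname{tr}Y}\}.$$
Both have dimension $m^2-1$. The relative boundary $\partial\Delta$ consists of the singular matrices in $\Delta$. The manifold $M$ is a coset of $SU(m)$, so it is orientable.

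**Lemma 8.** *Let $f:[0,1]\to\mathbb R^m$ be piecewise continuous with $\int_0^1ff^\top dt=I$. For $X\in\Delta$, let $\Phi(X)$ be the endpoint of $iX^{1/2}f(t)f(t)^\top X^{1/2}$. Then $\Phi$ maps $\Delta$ to $M$, the point $e^{iY}$ is not in $\Phi(\partial\Delta)$, and the degree of $\Phi$ at $e^{iY}$ is $\pm1$.*

*Proof.* For $\eta\in[0,1]$, let $\Phi_\eta(X)$ be the endpoint of the skew-Hermitian generator
$$iX^{1/2}\big((1-\eta)f(t)f(t)^\top+\eta I\big)X^{1/2}.$$
It is jointly continuous in $(\eta,X)$, with $\Phi_0=\Phi$ and $\Phi_1(X)=e^{iX}$.

The trace of this generator integrates to $i\operatorname{tr}X$. By Liouville's formula, $\Phi_\eta(X)\in M$. If $X$ is singular, the generator annihilates $\ker X$ at all times, so $\Phi_\eta(X)$ has the eigenvalue $1$. The matrix $e^{iY}$ does not have this eigenvalue. Therefore $\Phi_0$ and $\Phi_1$ have the same degree at $e^{iY}$.

Suppose that $X\in\Delta$ and $e^{iX}=e^{iY}$. The eigenvalues of $X$ are then $\theta_j+2\pi n_j$ with $n_j\in\mathbb Z$. Positivity gives $n_j\ge0$, and the trace constraint forces every $n_j=0$. Thus $X$ and $Y$ both have spectrum in $(0,\pi]$, where $x\mapsto e^{ix}$ is injective. It follows that $X=Y$.

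The differential of $X\mapsto e^{iX}$ at $Y$ multiplies the $(j,l)$ entry by $(e^{i\theta_j}-e^{i\theta_l})/(\theta_j-\theta_l)$, read as $ie^{i\theta_j}$ when $\theta_j=\theta_l$. All these numbers are nonzero. The differential is therefore injective on the tangent space of $\Delta$, and by dimension it maps that space onto the tangent space of $M$. Hence $\Phi_1$ has degree $\pm1$. ∎

*Proof of Theorem 1.* Expand the $r$ factors in a basis of $F$, and let $V$ be the span of the $rd$ coefficient vectors. Each $K(t)$ maps into $V$ and vanishes on $V^\perp$. The endpoint therefore lies in $SO(V)\oplus I$. This proves one inclusion in (a).

Conversely, let $\operatorname{rank}(Q-I)\le rd$. By (3), at most $kd$ angles are nonzero. Divide their planes into $k$ groups of at most $d$ planes each. An empty group receives zero factors.

For a group of $m\ge1$ planes, identify its span with $\mathbb C^m$ as in (4). There $Q=e^{iY}$, with the angles of the group on the diagonal of $Y$. Let $f$ consist of $m$ functions in $F$ that are orthonormal in $L^2[0,1]$. There is a matrix $X\ge0$ with $\operatorname{tr}X=\operatorname{tr}Y$ such that $ivv^*$, with $v=X^{1/2}f$, has endpoint $e^{iY}$. For $m\ge2$ this follows from Lemma 8, and for $m=1$ we take $X=Y$.

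The factors $\alpha=v$ and $\beta=iv$ have the form required by Definition 1. The length of $\alpha\wedge\beta$ is $2\int\|v\|^2dt=2\operatorname{tr}Y$. Different groups act on orthogonal subspaces, so the sum of their generators has endpoint $Q$ and length $2\Theta(Q)$. Together with Lemma 7, this proves (a) and (b).

For (c), every $R\in\mathcal Q_r(F)$ has $\operatorname{rank}(R-I)\le2kd$. Applying (1) and (3) to $Q-I$ gives the lower bound. Equality holds when $R$ keeps the first $kd$ terms in (2), and this $R$ is reachable by (a). ∎

## Appendix B: Proof of Theorem 2

**Lemma 9.** *Let $x_1<y_1<x_2<\dots<x_m<y_m$, and put*
$$w_n=(y_n-x_n)\prod_{j\ne n}\frac{y_j-x_n}{x_j-x_n}. \tag{11}$$
*Then $w_n>0$ and*
$$1+\sum_n\frac{w_n}{x_n-z}=\prod_n\frac{y_n-z}{x_n-z}. \tag{12}$$
*With $u=(\sqrt{w_n})_n$, the matrix $\operatorname{diag}(x_n)+uu^*$ has eigenvalues $y_1,\dots,y_m$. Finally, $\sum_{n>N}w_n\le\sum_{n>N}(y_n-x_n)$ for all $N\ge0$, with equality for $N=0$.*

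*Proof.* By interlacing, every quotient in (11) is positive. Formula (12) is the partial fraction expansion of its right side. Its left side equals
$$\det(\operatorname{diag}(x_n)+uu^*-z)\big/\det(\operatorname{diag}(x_n)-z),$$
which identifies the eigenvalues. The sum of any $m-N$ diagonal entries of a Hermitian matrix is at most the sum of its $m-N$ largest eigenvalues. Hence $\sum_{n>N}(x_n+w_n)\le\sum_{n>N}y_n$. For $N=0$, both sides equal the trace. ∎

*Proof of Theorem 2.* On operators of rank at most $2r$, the operator, Hilbert–Schmidt and trace norms are equivalent. A continuous rank-$r$ generator is therefore continuous in trace norm, and Lemma 7 gives one inclusion. The identity is reached by $K=0$. It remains to construct $\alpha$ and $\beta$ when $0<\Theta(Q)<\infty$.

Work in the complex $\ell^2$ space indexed by the nonzero angles, and let $D=\operatorname{diag}(\omega_n)$. We first find weights satisfying (6) such that $B=D+uu^*$, with $u=(\sqrt{w_n})$, has an ONB of eigenvectors with eigenvalues $\omega_n+\theta_n$. For finitely many angles this is Lemma 9, with $x_n=\omega_n$ and $y_n=\omega_n+\theta_n$.

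For infinitely many angles, let $w^{(m)}$ be the weights for the first $m$, extended by zero. The factors in (11) with $j>n$ exceed $1$, so $w_n^{(m)}$ is nondecreasing in $m$. Also $\sum_nw^{(m)}_n=\sum_{n\le m}\theta_n$. By monotone convergence, $w^{(m)}$ converges in $\ell^1$ to a positive sequence $w$ satisfying (6). The square roots $u^{(m)}$ then converge to $u$ in $\ell^2$.

The operators $B$ and $B_m=D+u^{(m)}u^{(m)*}$ are bounded below and have compact resolvent, and $\|B-B_m\|\to0$. For $m\ge n$, the $n$-th eigenvalue of $B_m$ is $\omega_n+\theta_n$. By the min–max principle, the same is true of $B$.

Now set $R(t)=e^{-itD}e^{itB}$ and $v(t)=e^{-itD}u$. On the common domain of $D$ and $B$,
$$\dot R(t)=ie^{-itD}uu^*e^{itD}R(t)=iv(t)v(t)^*R(t).$$
The integrated equation extends to all vectors by density. Since $v$ is continuous, $R$ is the flow of the continuous generator $ivv^*$.

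Because $e^{-iD}=I$, the endpoint is $e^{iB}$. Let $W$ be the unitary map taking the $n$-th eigenvector of $B$ to $a_n$. By (4), it carries $e^{iB}$ to $Q$. Take $\alpha=Wv$ and $\beta=iWv$. They have the stated form, where $g_n$ is the image of the $n$-th coordinate vector and $h_n=ig_n$. Finally, $\|\alpha\wedge\beta\|_1=2\|u\|^2=2\Theta(Q)$ at every time, so the path is shortest by Lemma 7. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 4

In the proof of Theorem 3, constants in $\lesssim$ depend only on $s$. We normalize $\|\cdot\|_s$ to dominate the $L^2$ norm. We use two standard facts, which pass from scalar functions to $H$-valued ones coordinatewise.

- A 1-periodic function satisfies $\|\alpha\|_s^2\lesssim\sum_m(1+|m|)^{2s}\|\widehat\alpha(m)\|^2$.
- Every $\alpha\in H^s([0,1];H)$ has a real 2-periodic extension $\sum_mc_me^{\pi imt}$ with $\sum_m(1+|m|)^{2s}\|c_m\|^2\lesssim\|\alpha\|_s^2$.

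### C.1 Upper bound

Summation by parts in (6) shows that the factors of Theorem 2 satisfy
$$\|\alpha\|_s^2+\|\beta\|_s^2\lesssim\sum_nn^{2s}w_n\le\sum_nn^{2s}\theta_n. \tag{13}$$
A second construction uses one additional direction.

**Lemma 10.** *Let $Q$ have exactly $m\ge1$ nonzero angles, and let $e$ be a unit vector orthogonal to their planes. Then $Q$ is the endpoint of some $\alpha\wedge\beta$, with factors in the span of $e$ and these planes, such that*
$$\|\alpha\|_s^2+\|\beta\|_s^2\lesssim\Big(\sum_{n\le m}n^{2s+1}\theta_n\Big)^{1/2}.$$

*Proof.* Apply Lemma 9 with $x_n=(2\pi n)^2$ and $y_n=(2\pi n+\theta_n)^2$. Since $y_n-x_n\le5\pi n\theta_n$, summation by parts gives
$$\sum_nn^{2s}w_n\le5\pi\Gamma,\qquad\Gamma:=\sum_nn^{2s+1}\theta_n.$$
On the real space $\mathbb Re\oplus\mathbb C^m$, put $A=0\oplus\operatorname{diag}(2\pi in)$ and $B=A+e\wedge u$, where $u=(\sqrt{w_n})$. A Schur complement and (12) give the real characteristic polynomial
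$$\det(z-B)=z\prod_n(z^2+x_n)\cdot\Big(1+\sum_n\frac{w_n}{z^2+x_n}\Big)=z\prod_n(z^2+y_n).$$
Thus $e^B$ has eigenvalues $1$ and $e^{\pm i\theta_n}$. It is therefore orthogonally conjugate to the restriction of $Q$ to this space.

The path $e^{-tA}e^{tB}$ ends at $e^B$ and has generator $e\wedge e^{-tA}u$. Factor it using $\alpha=ce$ and $\beta=c^{-1}e^{-tA}u$. The cost is $\lesssim c^2+c^{-2}\Gamma$. Choose $c^4=\Gamma$ and apply the conjugating map to both factors. ∎

We also need to run two flows in succession. Fix $\rho\in C_c^\infty(0,\frac12)$ with $\int\rho^2=1$. Put $\chi(t)=\int_0^t\rho^2$ and $T\alpha=\rho\cdot(\alpha\circ\chi)$. Applying $T$ to all factors replaces $K$ by $\chi'\cdot(K\circ\chi)$, which has the same endpoint.

By a change of variables, $T$ is an isometry on $L^2$. For integers $1\le j\le s$, the derivative $(T\alpha)^{(j)}$ equals $(\chi')^jT(\alpha^{(j)})$ plus bounded multiples of $\alpha^{(l)}\circ\chi$ with $l<j$. The latter terms are controlled by the Sobolev embedding. Hence $T$ is bounded on $H^s$ for integer $s$, and for all $s\ge0$ by interpolation.

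Use a translate of $\rho$ supported in $(\frac12,1)$ for the second flow, and add the corresponding factors. Their supports are disjoint, so
$$E_{s,r}(Q_2Q_1)\lesssim E_{s,r}(Q_1)+E_{s,r}(Q_2). \tag{14}$$

Now fix $N$ for which the bracket in (7) is finite. Write $Q=Q_2Q_1$, where $Q_1$ performs the rotations with $k<n\le N$ and $Q_2$ performs the rest. Split the nonzero angles of each into residue classes modulo $k$. Within its class, the index $n$ occupies a position at most $\nu_n$.

Apply Lemma 10 to each nonempty class of $Q_1$. Choose the additional directions orthogonal to each other and to the finitely many planes of $Q_1$. The resulting generators act on orthogonal subspaces and can be added. By Cauchy–Schwarz and the bound $k\nu_n\le2n$ for $n>k$,
$$E_{s,r}(Q_1)\lesssim\Big(k\sum_{k<n\le N}\nu_n^{2s+1}\theta_n\Big)^{1/2}\lesssim\Big(\sum_{n\le N}n\nu_n^{2s}\theta_n\Big)^{1/2}.$$
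Applying (13) to each class of $Q_2$ gives
$$E_{s,r}(Q_2)\lesssim\sum_{n\le\min(k,N)}\theta_n+\sum_{n>N}\nu_n^{2s}\theta_n.$$
The first sum is absorbed by the square root in (7), because
$$\Big(\sum_{n\le N}\theta_n\Big)^2\le2\sum_{n\le N}\theta_n\sum_{j\le n}\theta_j\le2\pi\sum_{n\le N}n\theta_n .$$
The upper bound now follows from (14).

### C.2 Lower bound

For square-integrable factors, define $U(t):H\to\mathbb R^r$ by
$$U(t)f=\big(\langle\alpha_j(t),f\rangle,\langle\beta_j(t),f\rangle\big)_{j\le k}.$$
Then $K=U^*SU$, where $S$ is the direct sum of $k$ blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Define $\mathcal U:H\to L^2([0,1];\mathbb R^r)$ by $(\mathcal Uf)(t)=U(t)f$. The number $\Lambda=\|\mathcal U\|_{\rm HS}^2$ is the sum of the squared $L^2$ norms of the factors.

**Lemma 11.** *For every $l\ge1$, the angles of the endpoint satisfy*
$$\theta_{2l}\le\theta_{2l-1}\le\frac\pi2\Big(1+\frac{4\Lambda}l\Big)\sigma_l(\mathcal U)^2.$$

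*Proof.* Put $W(t)=U(t)Q(t)$ and $(\mathcal Wf)(t)=W(t)f$. Let $\mathcal V$ be the integral operator on $L^2([0,1];\mathbb R^r)$ with kernel $\mathbf 1_{\tau<t}W(t)W(\tau)^*$.

Integrating the ODE gives $Q(1)-I=\mathcal U^*S\mathcal W$. Integrating its adjoint and multiplying by $Q(t)$ gives
$$Q(t)=I+\int_0^tQ(t)Q(\tau)^*K(\tau)\,d\tau,$$
so $\mathcal W=\mathcal U+\mathcal VS\mathcal U$. Therefore
$$Q(1)-I=\mathcal U^*(S+S\mathcal VS)\mathcal U. \tag{15}$$

We next bound the singular values of $\mathcal V$. With $h(t)=\|U(t)\|_{\rm HS}$, the kernel of $\mathcal V^n$ has Frobenius norm at most $h(t)h(\tau)\Lambda^{n-1}/(n-1)!$. Hence $\mathcal V$ is Hilbert–Schmidt with spectrum $\{0\}$. Write $\mathcal V=G+A$, with $A$ skew-adjoint and
$$G=\tfrac12(\mathcal V+\mathcal V^*)=\tfrac12\mathcal W\mathcal W^*\ge0,\qquad\operatorname{tr}G=\Lambda/2.$$
Since $G\ge0$, we have $\|(I+x\mathcal V)^{-1}\|\le1$ for $x>0$.

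For a Hilbert–Schmidt operator $X$ with eigenvalues $z_j$, let $\det_2(I+X)=\prod_j(1+z_j)e^{-z_j}$ [15, Chapter 9]. If $X,Y$ are Hilbert–Schmidt, $X-Y$ is trace class and $I+Y$ is invertible, then
$$\det\nolimits_2(I+X)=\det\nolimits_2(I+Y)\,\det\big(I+(I+Y)^{-1}(X-Y)\big)\,e^{-\operatorname{tr}(X-Y)}.$$
This is immediate in finite rank and extends by continuity. Take $X=xA$ and $Y=x\mathcal V$. Using $\det_2(I+x\mathcal V)=1$ and $|\det(I+Z)|\le e^{\|Z\|_1}$, we obtain
$$\prod_j\big(1+x^2\sigma_j(A)^2\big)^{1/2}=|\det\nolimits_2(I+xA)|\le e^{2x\operatorname{tr}G}=e^{x\Lambda}.$$
If $\sigma_l(A)>0$, the choice $x=1/\sigma_l(A)$ makes the left side at least $2^{l/2}$. Thus $\sigma_l(A)\le3\Lambda/l$. Also $\sigma_l(G)\le\Lambda/(2l)$, so $\sigma_{2l-1}(\mathcal V)\le4\Lambda/l$.

Finally, (3) and (15) give
$$\tfrac2\pi\theta_{2l-1}\le\sigma_{4l-3}(Q(1)-I)\le\sigma_l(\mathcal U)^2\,\sigma_{2l-1}(S+S\mathcal VS)\le\sigma_l(\mathcal U)^2\Big(1+\frac{4\Lambda}l\Big).\qquad∎$$

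Suppose now that factors of total cost $E<\infty$ reach $Q$. Then $\Lambda\le E$. Extend the factors 2-periodically, and let $\varepsilon_m$ be the sum of the squared norms of their $m$-th Fourier coefficients. Keeping only the frequencies $|m|<j$ replaces $\mathcal U$ by an operator of rank at most $4kj$. By (1),
$$\sum_{l>4kj}\sigma_l(\mathcal U)^2\le2\sum_{|m|\ge j}\varepsilon_m\qquad(j\ge0).$$
Sum these inequalities with weight $1$ for $j=0$ and weight $(j+1)^{2s}-j^{2s}$ for $j\ge1$. This yields
$$\sum_l\Big\lceil\frac l{4k}\Big\rceil^{2s}\sigma_l(\mathcal U)^2\le2\sum_m(1+|m|)^{2s}\varepsilon_m\lesssim E.$$
For $n\in\{2l-1,2l\}$ we have $\nu_n\le8\lceil l/(4k)\rceil$ and $1+4\Lambda/l\le8(1+E/n)$. Lemma 11 therefore gives
$$\sum_n\frac{\nu_n^{2s}\theta_n}{1+E/n}\lesssim E.$$
Take $N=\lfloor E\rfloor$. The denominator is at most $2E/n$ for $n\le N$, and at most $2$ for $n>N$. Hence
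$$\sum_{n\le N}n\nu_n^{2s}\theta_n\lesssim E^2,\qquad\sum_{n>N}\nu_n^{2s}\theta_n\lesssim E.$$
Taking the infimum over the factors completes the proof of Theorem 3. ∎

### C.3 Proof of Corollary 4

The first statement says that the two sides of (7) are finite together. Applying it for every $s$ proves necessity in the second statement. Sufficiency follows from (13), since the factors of Theorem 2 do not depend on $s$.

If the angles decay exponentially, so do the weights, by (6). The series in Theorem 2 then converge in a complex strip around the real axis, so the factors are analytic. Conversely, truncating the Chebyshev series of analytic factors gives polynomials of degree less than $j$ with uniform error $O(q^j)$, for some $q<1$. Hence $\sigma_{rj+1}(\mathcal U)=O(q^j)$, and Lemma 11 gives exponential decay of the angles. ∎

## Appendix D: Proof of Theorem 5

Put $n=rd$, which is even. Start with $R_0=I$. For $i=1,\dots,n$, obtain $R_i$ by following $R_{i-1}$ with the reflection along $R_{i-1}\varphi_i-\psi_i$, doing nothing if this vector is zero. The vector is orthogonal to $\psi_1,\dots,\psi_{i-1}$, so $R_i\varphi_j=\psi_j$ for all $j\le i$.

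If an odd number of reflections was used, that number is at most $n-1$. In this case add one reflection along a vector orthogonal to $\psi_1,\dots,\psi_n$. The resulting $Q$ is a product of an even number of reflections, at most $n$ in total. Thus $Q\in\mathcal{SO}(HS)$ and $\operatorname{rank}(Q-I)\le n$, and Theorem 1 gives $Q\in\mathcal Q_r(F)$.

This construction makes the first $n$ terms in (8) or (9) vanish. Each remaining term is at most $4p(i)$ or $p(i)\lambda_i$, respectively. Both upper bounds follow.

For the lower bound in (8), take $O=-I$. Given $Q\in\mathcal Q_r(F)$, let $\Pi$ project onto the range of $Q-I$. Since $(I-\Pi)(Q+I)=2(I-\Pi)$,
$$\|Q\varphi_i+\varphi_i\|^2\ge4\big(1-\|\Pi\varphi_i\|^2\big).$$
The numbers $\|\Pi\varphi_i\|^2$ lie in $[0,1]$ and sum to at most $n$. As $p$ is nonincreasing, $\sum_ip(i)\|\Pi\varphi_i\|^2\le\sum_{i\le n}p(i)$. This proves (8).

For the lower bound in (9), take $\psi_i=\varphi_{i+m}$. Define $P\varphi_i=p(i)\varphi_i$ and $Z=A^{1/2}QP^{1/2}$, so that
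$$\sum_ip(i)\langle Q\varphi_i,AQ\varphi_i\rangle=\|Z\|_{\rm HS}^2.$$
Horn's inequality $\sum_{i\le n}\sigma_i(XY)^2\le\sum_{i\le n}\sigma_i(X)^2\sigma_i(Y)^2$ [15, Chapter 1] gives
$$\sum_{i\le n}\sigma_i(Z)^2\le\sum_{i\le n}p(i)\lambda_i.$$
The operator $A^{1/2}(Q-I)P^{1/2}$ has rank at most $n$, so (1) gives
$$\sum_{i>n}\sigma_i(Z)^2\le\|A^{1/2}P^{1/2}\|_{\rm HS}^2\le p(m+1)\sum_i\lambda_i.$$
These bounds are uniform in $Q$. Letting $m\to\infty$ proves (9). ∎

## Appendix E: Proof of Proposition 6

It suffices to prove the analogue of Theorem 1(a), because the other statements depend only on the reachable set. With $V$ as in Appendix A, every Cayley step lies in $SO(V)\oplus I$. This gives one inclusion. For the other, Cayley steps respect orthogonal sums, so it again suffices to reach $e^{iY}$ on $\mathbb C^m$ with rank 2, where $1\le m\le d$.

By hypothesis, $\sum_\ell\delta_\ell f(\tau_\ell)g(\tau_\ell)$ is an inner product on $F$. Let the vector $f$ consist of $m$ features that are orthonormal for it. For $X\ge0$ put $v_\ell=\sqrt{\delta_\ell}\,X^{1/2}f(\tau_\ell)$. For $\eta\in[0,1]$, define
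$$\gamma_\eta(x)=(1-\eta)\frac{2\arctan(x/2)}x+\eta,\qquad\gamma_\eta(0)=1,$$
$$\Psi_\eta(X)=\prod_{\ell=L}^{1}\exp\big(i\gamma_\eta(\|v_\ell\|^2)\,v_\ell v_\ell^*\big),\qquad\kappa_\eta(X)=\sum_\ell\gamma_\eta(\|v_\ell\|^2)\|v_\ell\|^2 .$$
Then $\Psi_0(X)$ is the product (10) for the generator $iX^{1/2}ff^\top X^{1/2}$. Moreover, $\det\Psi_\eta(X)=e^{i\kappa_\eta(X)}$ and $\kappa_1(X)=\operatorname{tr}X$.

If $X\ne0$, then $X\ge yy^*$ for some $y\ne0$. The real or imaginary part of $y^*f$ is a nonzero element of $F$, so at least $d+1$ of the vectors $v_\ell$ are nonzero. Consequently $c\mapsto\kappa_\eta(cX)$ increases strictly from $0$ to a limit, possibly infinite, of at least $(d+1)\pi>\operatorname{tr}Y$. There is thus a unique $c=c(\eta,X)>0$ with $\kappa_\eta(cX)=\operatorname{tr}Y$. By strict monotonicity, $c$ is continuous in $(\eta,X)$. For $m=1$, the case $\eta=0$ already gives the target.

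For $m\ge2$, the maps $X\mapsto\Psi_\eta(c(\eta,X)X)$ form a homotopy of maps from $\Delta$ to $M$. On $\partial\Delta$ their values have the eigenvalue $1$, so they avoid $e^{iY}$ there. At $\eta=1$ we have $c=1$, and the map is that of Lemma 8 for the step function equal to $f(\tau_\ell)$ on $(t_{\ell-1},t_\ell)$. The degree at $e^{iY}$ is therefore $\pm1$ at $\eta=0$ as well, and the target is attained. ∎
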